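# Two-Step Reducibility of Kripke Structures in a Synchronous Context Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kripke minimization equivalence (KME) merges states on the evidence of two-step paths, and every such merge carries over to synchronous products. We ask the converse question. If no two states of a structure can be merged, can they be merged once it is composed with an environment over disjoint atomic propositions? For bisimulation this never happens. For KME, arbitrarily large irreducible structures collapse to 52 states when composed with a two-state clock. We prove that it is undecidable whether some finite environment, not necessarily irreducible itself, allows two states of a given irreducible structure to be merged. For irreducible deterministic environments the problem is PSPACE-complete. Without an environment, reducibility is NP-complete, and it is NP-hard even to tell irreducible structures from those with a 26-state quotient.

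## 1 Introduction

A common way to contain state-space explosion is to minimize the components of a system before composing them. For Kripke structures (KSs), Sharma [1] proposed to do this with *Kripke minimization equivalence* (KME). Equally labelled states may form a class $C$ if all predecessors of $C$ reach the same classes in two steps through $C$. The quotient preserves linear-time properties and can be smaller than the bisimulation quotient. Moreover, reducing $\mathcal K$ is compatible with every synchronous product $\mathcal K\otimes\mathcal E$ [1, Thm. 8].

Does every reduction of $\mathcal K$ inside a product come from a reduction of $\mathcal K$ alone? One would expect so. When the propositions are disjoint, the environment $\mathcal E$ blocks no transition of $\mathcal K$ and hides none of its labels. For bisimulation the expectation is correct. We show that for KME it fails, and that no algorithm can tell when. The reason is that a structure can have many incompatible ways of grouping its states, and an environment lets the grouping change from step to step.

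**Contributions.** Call $\mathcal K$ *irreducible* if its only KME is the identity. Call it *reducible in* $\mathcal E$ if some KME on the full product $\mathcal K\otimes\mathcal E$ relates two states with different $\mathcal K$-components. We prove the following.

- It is undecidable whether an irreducible KS is reducible in some finite environment. The environment may be nondeterministic and need not be irreducible (Theorem 4).
- For irreducible deterministic environments the problem is PSPACE-complete, and it suffices to try cyclic clocks (Theorem 3).
- A two-state clock can collapse arbitrarily large irreducible KSs to 52 states. For other KSs a clock helps, but every helpful environment has exponentially many states (Theorem 2).
- Deciding whether a KS has any KME other than the identity is NP-complete. It is NP-hard to distinguish irreducible KSs from those with a KME of 26 classes (Theorem 1). This limits what the quotienting algorithm sought in [1] can guarantee.

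**Related work.** KME descends from T-lumpability [2] and weighted lumpability [3] of Markov chains. We know of no earlier complexity bounds for finding KMEs, and of no study of their behaviour in context beyond [1].

Bisimulation quotients are computable in polynomial time [4]. Minimizing nondeterministic automata is PSPACE-complete and hard to approximate [5, 6]. NP-hardness is also known for optimal state amalgamation [7] and for five-state approximate quotients of Markov chains [8]. The two-step condition is a form of lookahead. Lookahead simulations are used for automata reduction in [9], and their unbounded variants are decidable, being PSPACE-complete or EXPTIME-complete [10]. In context-dependent bisimulation and minimization [11, 12], a given environment helps by excluding behaviour of the component. Our environments exclude nothing.

The proofs use one-in-three satisfiability [13], Orlin's idea of periodic satisfiability [14], and the inseparability theorem of Gurevich and Koryakov [15]. The idea of building an unbounded computation by demanding a partner for every trace comes from the undecidability proof for $\forall\exists$ HyperLTL [16].

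**Organisation of the paper.** Section 2 fixes notation. Section 3 constructs structures in which any one merge forces many others. Section 4 uses them to encode constraint systems. Sections 5 and 6 treat deterministic and arbitrary environments, and Section 7 concludes.

## 2 Preliminaries

This section collects the notions we need from [1].

**Definition 1 (KS).** A KS $\mathcal K=(S,\to,AP,L,s_0)$ has a finite set of states $S$, a transition relation $\to$ in which every state has a successor, a finite set of propositions $AP$, a labelling $L:S\to2^{AP}$ and an initial state $s_0$.

For $C,D\subseteq S$, let $pred(C)$ be the set of states with a successor in $C$. We write $C\to D$ if some state of $C$ has a successor in $D$.

**Assumptions.** As in [1], every state has a predecessor, and no other state has the label of $s_0$.

**Definition 2 (KME).** An equivalence on $S$ is a KME if

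1. equivalent states have the same label, and
2. for all classes $C\to D$ and every $p\in pred(C)$, there is a path $p\to s\to s'$ with $s\in C$ and $s'\in D$.

In [1], condition 2 asks that all predecessors of $C$ agree on whether such a path exists. This is the same condition, because some predecessor has such a path exactly when $C\to D$. A singleton class $C$ always satisfies it. The identity and bisimilarity are KMEs. A KS is *irreducible* if the identity is its only KME, and *reducible* otherwise.

*Example 1.* If two states have the same label and the same predecessors, then merging just these two is a KME, whatever their successors are.

**Lemma 1.** *Let $C_0\to C_1\to\cdots$ be classes of a KME, and let $p\in pred(C_0)$. Then there is a path $p\to p_0\to p_1\to\cdots$ with $p_n\in C_n$ for all $n$.*

*Proof.* By condition 2, $p$ has a successor $p_0\in C_0\cap pred(C_1)$. Repeat the argument from $p_0$. ∎

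**Definition 3 (Environment, product).** An *environment* for $\mathcal K$ is a KS $\mathcal E$ whose propositions are disjoint from those of $\mathcal K$. The product $\mathcal K\otimes\mathcal E$ has all pairs $(s,e)$ as states, and its initial state is the pair of initial states. The label of $(s,e)$ is the union of the two labels. There is a transition $(s,e)\to(s',e')$ iff $s\to s'$ and $e\to e'$.

A KS is *deterministic* if distinct successors of a state always have distinct labels. The *clock* $\mathcal C_m$ has states $\mathbb Z_m$, pairwise distinct labels, and transitions $n\to n+1$. It is deterministic and irreducible.

## 3 Reducibility in an Environment

In this section we define the property under study. We then give a construction that controls all KMEs in all environments at once.

**Definition 4 (Reducibility in an environment).** A KME on $\mathcal K\otimes\mathcal E$ *merges states of* $\mathcal K$ if it relates some $(s,e)$ and $(s',e')$ with $s\ne s'$. If such a KME exists, $\mathcal K$ is *reducible in* $\mathcal E$.

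Thus $\mathcal K$ is reducible iff it is reducible in $\mathcal C_1$.

*Remark 1.* The projection of a bisimulation on $\mathcal K\otimes\mathcal E$ is a bisimulation on $\mathcal K$, because $\mathcal E$ can always move. So no environment makes non-bisimilar states of $\mathcal K$ bisimilar.

Given a KME on $\mathcal K\otimes\mathcal E$, we write $[s,e]$ for the class of $(s,e)$, and $\pi(C)$ for the set of first components of a class $C$. All states of $\pi(C)$ have the same label. A state $s$ is *exposed* if it has a predecessor with no other successor labelled $L(s)$.

**Lemma 2.** *Let $C\to D$ be classes of a KME on $\mathcal K\otimes\mathcal E$.*

*(a) Every $p\in pred(\pi(C))$ has a path $p\to s\to s'$ with $s\in\pi(C)$ and $s'\in\pi(D)$.*

*(b) Every exposed state in $\pi(C)$ has a successor in $\pi(D)$.*

*The same holds for second components.*

*Proof.* For (a), take $(q,e)\in C$ with $p\to q$, and a predecessor $d$ of $e$. Apply condition 2 to $(p,d)\in pred(C)$. For (b), apply (a) to the predecessor that exposes the state. ∎

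**Definition 5 (Core).** A *core* $B$ is a finite labelled directed graph on a set $Q$, with disjoint subsets $V_0,V_1\subseteq Q$, such that:

- $|V_1|\ge2$, and some state of $V_0$ has a label of its own;
- every state outside $V_0\cup V_1$ has a predecessor;
- distinct equally labelled states outside $V_1$ have different sets of predecessors.

**Definition 6 (Locked structure).** Enumerate $Q$ as $q_1,\dots,q_N$, starting with a uniquely labelled state of $V_0$ and ending with the states of $V_1$. The KS $\mathcal K(B)$ has initial state $q_1$. It extends $B$ by states $i_1,\dots,i_N$ with a new label $\mathsf i$, states $j_1,\dots,j_N$ with a new label $\mathsf j$, and the following transitions.

| State | New successors |
|---|---|
| $q_k$ | $i_k$ |
| $i_k$ | $j_k$, all of $V_0$, and also $q_k$ if $q_k\in V_1$ |
| $j_k$ for $k<N$ | $i_{k+1}$ and all of $V_0$ |
| $j_N$ | $i_N$ and all of $V_0\cup V_1$ |

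We call the sequence $i_1,j_1,i_2,\dots,i_N,j_N$ the *chain*. Every chain state is exposed: $i_k$ by $q_k$, and $j_k$ by $i_k$.

Fix a KME on $\mathcal K(B)\otimes\mathcal E$. A state $e$ of $\mathcal E$ is *saturated* if $\pi[q,e]$ meets $V_0$ for every $q\in V_1$. It is *settled* if all states reachable from $e$, including $e$, are saturated.

**Lemma 3.** *(a) If $\pi[q,e]$ meets $V_0$ for one $q\in V_1$, then every infinite path from $e$ eventually consists of settled states.*

*(b) If the KME merges states of $\mathcal K(B)$, then $\mathcal E$ has a settled state.*

*Proof.* We start with an observation. Let $c$ be a chain state, suppose that $\pi[c,e]$ contains an earlier chain state $c'$, and let $e\to e'$. Lemma 2(b), applied to $c'$, gives the following.

- If $c\ne j_N$ and $c^+$ is the next chain state, then $\pi[c^+,e']$ contains the chain state after $c'$. This state is earlier than $c^+$.
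- If $c=j_N$, then $c'=j_l$ with $l<N$. For each $q\in V_1$, the set $\pi[q,e']$ contains a successor of $j_l$ in $Q$, hence a state of $V_0$. So $e'$ is saturated.

(a) Let $q=q_k$ and $e\to e'$. As $\pi[q_k,e]$ meets $V_0$, it has the predecessor $j_1$. Apply Lemma 2(a) to $[q_k,e]\to[i_k,e']$. We obtain a path $j_1\to q_l\to i_l$ with $i_l\in\pi[i_k,e']$. Here $q_l\in V_0$, so $l<k$. By the observation, every path of length $2(N-k)+3$ from $e$ ends in a saturated state.

At a saturated state this argument applies with both $k=N$ and $k=N-1$. Hence paths of length 3 or 5 lead from saturated states to saturated states. So do paths of any length at least 8, and (a) follows.

(b) Let $s\ne s'$ belong to $\pi(C)$, and suppose first that both lie in $Q$. They have different sets of predecessors. If neither is in $V_1$, this is part of Definition 5. If, say, $s=q_k\in V_1$, then $j_1$ separates them when $s'\in V_0$, and $i_k$ separates them otherwise.

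By symmetry we may therefore assume $p\to s$ and $p\not\to s'=q_l$ for some $p$. Choose a class $D$ with $C\to D$ and $i_l\in\pi(D)$. Lemma 2(a) gives a path $p\to q_k\to i_k$ with $i_k\in\pi(D)$, and necessarily $k\ne l$.

So in every case the projection of some class contains two distinct chain states. The observation now produces a saturated state, and (a) produces a settled one. ∎

Informally, the first merge anywhere in $\mathcal K(B)$ forces all of $V_1$ to be merged into $V_0$.

## 4 Constraint Systems

In this section we build cores in which merging $V_1$ into $V_0$ amounts to solving constraints along the transitions of the environment.

**Definition 7 (Constraint system).** A *system* $\Phi$ consists of a finite set of values $\Delta$ with $|\Delta|\ge2$, a relation $\rho\subseteq\Delta^3$, a nonempty finite set of variables $Var$, and a set of constraints $\Gamma\subseteq Var^3$. A *solution of period* $m$ is a family of maps $\alpha_n:Var\to\Delta$, for $n\in\mathbb Z_m$, such that
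$$(\alpha_n(v_1),\alpha_{n+1}(v_2),\alpha_{n+1}(v_3))\in\rho\qquad\text{for all }n\text{ and all }(v_1,v_2,v_3)\in\Gamma .$$

**Definition 8 (The structure $\mathcal K_\Phi$).** The core $B_\Phi$ has the states and transitions in the table below. Here $a\in\Delta$, $v\in Var$ and $\gamma=(v_1,v_2,v_3)\in\Gamma$, and $R_{abc}$ exists for each $(a,b,c)\in\rho$. In addition, each anchor $A$ has a *hook* $A^\circ$, a state with a label of its own and the single transition $A^\circ\to A$.

| Label | Anchors | States of $V_1$ |
|---|---|---|
| $\mathsf x$ | $X_a\to X_a^\circ$, and $X_*\to$ every $X_a^\circ$ | $x_{v,a}\to X_a^\circ$ |
| $\mathsf y$ | $Y_a\to X_a,\ X_*$ | $y_v\to X_*$ and every $x_{v,a}$ |
| $\mathsf u$ | $U_a\to Y_a$ | $u_\gamma\to y_{v_2}$ |
| $\mathsf u'$ | $U'_a\to Y_a$ | $u'_\gamma\to y_{v_3}$ |
| $\mathsf r$ | $R_{abc}\to Y_a,\ U_b,\ U'_c$ | $r_\gamma\to y_{v_1},\ u_\gamma,\ u'_\gamma$ |

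Let $H$ be the set of anchors and hooks, and put $V_0=H$. The hooks give the anchors different predecessors, so $B_\Phi$ is a core. We set $\mathcal K_\Phi=\mathcal K(B_\Phi)$.

*Example 2.* To give $v$ the value $a$, merge $x_{v,a}$ with $X_a$, every other $x_{v,b}$ with $X_*$, and $y_v$ with $Y_a$. The state $x_{v,b}$ lacks some successors of $X_*$, so bisimulation forbids this. KME tolerates it, because every predecessor of $x_{v,b}$ also has $X_*$ as a successor.

**From KMEs to solutions.** Fix a KME on $\mathcal K_\Phi\otimes\mathcal E$.

**Lemma 4.** *(a) If $\pi(C)$ contains an anchor $A$, $C\to D$ and $\pi(D)\subseteq Q$, then $\pi(D)$ contains a successor of $A$ that lies in $H$.*

*(b) No set $\pi(C)$ contains two states of $H$.*

*Proof.* Each anchor is exposed by its hook, and its successors in $Q$ lie in $H$. So (a) follows from Lemma 2(b).

Part (b) is clear for hooks. For anchors we use induction along the labels $\mathsf x,\mathsf y,\mathsf u,\mathsf u',\mathsf r$. Let $A,A'\in\pi(C)$ be anchors, and let $A\to A_1\in H$. Choose $D$ with $C\to D$ and $A_1\in\pi(D)$. By (a), $A'$ has a successor in $H\cap\pi(D)$. This successor is $A_1$, because $A_1$ is a hook or has an earlier label. By symmetry, $A$ and $A'$ have the same successors in $H$. The table then shows that $A=A'$. ∎

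We write $v(e)=a$ if $Y_a\in\pi[y_v,e]$. By Lemma 4(b) there is at most one such $a$. If $e$ is saturated there is exactly one.

**Lemma 5.** *Let $e$ be saturated and let $\gamma=(v_1,v_2,v_3)\in\Gamma$. There is a triple $(a,b,c)\in\rho$ such that every path $e\to e'\to e''$ satisfies $v_1(e')=a$, $v_2(e'')=b$ and $v_3(e'')=c$.*

*Proof.* The set $\pi[r_\gamma,e]$ meets $V_0$, so it contains some $R_{abc}$. Lemma 4(a) gives $Y_a\in\pi[y_{v_1},e']$, $U_b\in\pi[u_\gamma,e']$ and $U'_c\in\pi[u'_\gamma,e']$. Apply it once more to $U_b$ and $U'_c$. ∎

**From solutions to KMEs.** Let $E$ be a finite graph in which every node has a predecessor and a successor. Let $h$ map the product graph of $\mathcal K$ and $E$ to a labelled graph $M$, preserving transitions and the labels of $\mathcal K$.

We say that $h$ is *two-step at* $s$ if the following holds. For every transition $(p,d)\to(s,e)$ and every successor $\mu$ of $h(s,e)$, there is a path
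$$(p,d)\to(s',e')\to(s'',e'')\quad\text{with}\quad h(s',e')=h(s,e),\quad h(s'',e'')=\mu .$$
If $h$ is two-step at every state, its fibres satisfy condition 2 of Definition 2. Call $(s,e)$ *complete* if $h$ maps its successors onto the successors of $h(s,e)$. For such a pair we can take $(s',e')=(s,e)$.

A *valuation* of $E$ assigns to each node $e$ four maps $\sigma^e_{-1},\sigma^e_0,\sigma^e_1,\sigma^e_2:Var\to\Delta$ such that

- $\sigma^{e'}_n=\sigma^e_{n+1}$ for all $e\to e'$ and $n\in\{-1,0,1\}$, and
- $(\sigma^e_1(v_1),\sigma^e_2(v_2),\sigma^e_2(v_3))\in\rho$ for all $(v_1,v_2,v_3)\in\Gamma$.

Let $M_\Phi$ be the graph $H$ together with states $I$ and $J$, labelled $\mathsf i$ and $\mathsf j$. Its additional transitions are $I\to J$ and $J\to I$, and $A\to I$, $I\to A$, $J\to A$ for all $A\in H$. Given a valuation, define
$$
\begin{aligned}
&h(A,e)=A\quad(A\in H),\qquad h(i_k,e)=I,\qquad h(j_k,e)=J,\\
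&h(x_{v,a},e)=X_a\ \text{ if }\sigma^e_{-1}(v)=a,\ \text{ and }X_*\text{ otherwise},\\
&h(y_v,e)=Y_{\sigma^e_0(v)},\qquad h(u_\gamma,e)=U_{\sigma^e_1(v_2)},\qquad h(u'_\gamma,e)=U'_{\sigma^e_1(v_3)},\\
&h(r_\gamma,e)=R_{\sigma^e_1(v_1)\,\sigma^e_2(v_2)\,\sigma^e_2(v_3)} .
\end{aligned}
$$

**Lemma 6.** *This map preserves labels and transitions, and is two-step at every state of $\mathcal K_\Phi$.*

*Proof.* Labels are clearly preserved. Let $e\to e'$.

If $\sigma^e_0(v)=a$, then $\sigma^{e'}_{-1}(v)=a$. So the successors of $(y_v,e)$ have exactly the images $X_a$, $X_*$ and $I$, which are the successors of $Y_a$. In the same way, the equations $\sigma^{e'}_0=\sigma^e_1$ and $\sigma^{e'}_1=\sigma^e_2$ show that the successors of $(u_\gamma,e)$, $(u'_\gamma,e)$ and $(r_\gamma,e)$ map exactly onto the successors of their images. The same holds for states of $H$, for chain states (which have all of $H$ as successors), and for $(x_{v,a},e)$ when its image is $X_a$. All these pairs are complete.

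It remains to consider $(x_{v,a},e)$ with image $X_*$. Its successors map to $X_a^\circ$ and $I$, which are successors of $X_*$. The predecessors of $x_{v,a}$ are $y_v$ and two chain states, and each is also a predecessor of $X_*$. So we can take the complete pair $(X_*,e)$ as $(s',e')$. ∎

**Proposition 1.** *(a) If $\Phi$ has a solution of period $m$, then $\mathcal K_\Phi\otimes\mathcal C_m$ has a KME with $m|M_\Phi|$ classes that merges states of $\mathcal K_\Phi$.*

*(b) If $\mathcal K_\Phi$ is reducible in an environment with $m$ states, then $\Phi$ has a solution of period at most $m$.*

*Proof.* (a) Give the clock state $n$ the maps $\alpha_{n-1},\alpha_n,\alpha_{n+1},\alpha_{n+2}$. This is a valuation. Take the fibres of $(s,n)\mapsto(h(s,n),n)$ as classes. A clock state has only one successor, so the paths provided by Lemma 6 have the required clock components. Each $h(\cdot,n)$ is onto $M_\Phi$, and it identifies $i_1$ with $i_2$.

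(b) By Lemma 3(b) there is a settled state. Hence there is a simple cycle of saturated states $e_n$. By Lemma 5, $\alpha_n(v)=v(e_n)$ is a solution. ∎

The structure $\mathcal K_\Phi$ is strongly connected and has cycles of lengths 2 and 3 through $j_N$. So all states of $\mathcal K_\Phi\otimes\mathcal C_m$ are reachable.

## 5 Deterministic Environments

In this section we take $\Delta=\{0,1\}$ and $\rho=\{100,010,001\}$, and call such systems *Boolean*. They have 12 anchors and 12 hooks, so $|M_\Phi|=26$.

A Boolean circuit $\varphi(\mathbf w,\mathbf w')$ on two blocks of $n$ inputs defines a directed graph on $\{0,1\}^n$. Its edges are the pairs that satisfy $\varphi$.

**Lemma 7.** *From $\varphi$ one can compute in polynomial time a Boolean system with at least $n$ variables which, for every $m\ge1$, has a solution of period $m$ iff the graph of $\varphi$ has a closed walk of length $m$.*

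*Proof.* Write $\varphi$ as a 3-CNF with existentially quantified auxiliary variables. Then use the standard translation to one-in-three clauses: replace $\ell_1\vee\ell_2\vee\ell_3$ by
$$\rho(\bar\ell_1,a,b)\wedge\rho(\ell_2,b,c)\wedge\rho(\bar\ell_3,c,d),$$
where $a,b,c,d$ are new auxiliary variables.

The system has variables $\mathit{one}$ and $\mathit{zero}$, and variables $\ell$ and $\ell^+$ for each literal $\ell$ over the input and auxiliary variables. Its constraints, and their meaning at every time $t$, are as follows.

| Constraint | Meaning |
|---|---|
| $(\mathit{one},\mathit{zero},\mathit{zero})$ | $\alpha_t(\mathit{one})=1$ and $\alpha_t(\mathit{zero})=0$ |
| $(\mathit{zero},\ell,\bar\ell)$ | $\alpha_t(\bar\ell)=1-\alpha_t(\ell)$ |
| $(\ell^+,\bar\ell,\mathit{zero})$ | $\alpha_t(\ell^+)=\alpha_{t+1}(\ell)$ |
| $(w'_k,\bar w_k,\mathit{zero})$ | $\alpha_t(w'_k)=\alpha_{t+1}(w_k)$ |
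| $(\ell_1^+,\ell_2,\ell_3)$ for each clause $\rho(\ell_1,\ell_2,\ell_3)$ | $\alpha_{t+1}$ satisfies the clause |

In a solution, the vectors $\alpha_t(\mathbf w)$ thus form a closed walk. Conversely, a closed walk extends to a solution by choosing the auxiliary values separately at each time. ∎

**Theorem 1.** *Deciding whether a KS is reducible is NP-complete. It is NP-hard to distinguish irreducible KSs from reducible KSs that have a KME with 26 classes.*

*Proof.* A KME can be guessed and checked in polynomial time. Given a formula $\psi$, apply Lemma 7 to $\varphi(\mathbf w,\mathbf w')=\psi(\mathbf w)$. The resulting system $\Phi$ has a solution of period 1 iff $\psi$ is satisfiable. Now use Proposition 1 with $m=1$. ∎

So, unless P = NP, no polynomial-time algorithm always finds a nontrivial KME, even when a reduction to 26 states is promised. Repeated quotienting does not avoid this, since it needs a first step.

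**Theorem 2.** *For every $n\ge1$ there are*

*(a) an irreducible KS with more than $n$ states whose product with $\mathcal C_2$ has a KME with 52 classes, and*

*(b) a KS of size polynomial in $n$ that is reducible in $\mathcal C_{2^n}$, but in no environment with fewer than $2^n$ states.*

*Proof.* Apply Lemma 7 and Proposition 1. For (a), let $\varphi$ say that $w'_1\ne w_1$. For (b), let it say that $\mathbf w'=\mathbf w+1$ modulo $2^n$. The shortest closed walks have lengths 2 and $2^n$, respectively. ∎

**Theorem 3.** *Deciding whether a KS $\mathcal K$ is reducible in some irreducible deterministic environment is PSPACE-complete, even for irreducible $\mathcal K$. For such an environment $\mathcal E$, the product $\mathcal K\otimes\mathcal E$ is reducible iff $\mathcal K$ is reducible in $\mathcal E$. If this holds for some such $\mathcal E$, it holds for a clock.*

*Proof.* Let $\mathcal E$ be irreducible and deterministic, and consider a KME on $\mathcal K\otimes\mathcal E$. All states of $\mathcal E$ are exposed. By Lemma 2(b), the relation "$e$ and $e'$ are second components of a common class" is a bisimulation on $\mathcal E$. Bisimilarity is a KME, so this relation is the identity. The KME is therefore a family of partitions $\mathcal P_e$ of $S$, one for each $e$. This proves the second claim.

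For label-respecting partitions of $S$, write $\mathcal P\Rightarrow\mathcal P'$ if condition 2 of Definition 2 holds for all $C\in\mathcal P$ and $D\in\mathcal P'$. By Lemma 2(a), $e\to e'$ implies $\mathcal P_e\Rightarrow\mathcal P_{e'}$. The partition $\mathcal D$ into singletons satisfies $\mathcal D\Rightarrow\mathcal P$ for every $\mathcal P$.

Suppose $\mathcal P_e\ne\mathcal D$, and follow an infinite path from $e$. If $\mathcal D$ never occurs along it, some other partition repeats. If it does occur, then $\mathcal P\Rightarrow\mathcal D\Rightarrow\mathcal P$ for some $\mathcal P\ne\mathcal D$. In both cases $\Rightarrow$ has a cycle through a partition other than $\mathcal D$.

Conversely, let $\mathcal P_0,\dots,\mathcal P_{m-1}$ be such a cycle. The sets $C\times\{n\}$ with $C\in\mathcal P_n$ form a KME on $\mathcal K\otimes\mathcal C_m$ that merges states of $\mathcal K$. This proves the third claim. The cycle can be guessed one partition at a time, so the problem is in PSPACE by Savitch's theorem.

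For hardness, take a deterministic polynomial-space machine and an input whose initial configuration $c_0$ is not accepting. Consider pairs $(c,k)$ of a configuration and a binary counter, bounded by the number of configurations. Put an edge from $(c,k)$

- to $(c_0,0)$, if $c$ is accepting;
- to $(c',k+1)$, if $c$ is not accepting, $c'$ is its successor and $k+1$ is within the bound.

A circuit for this graph is computable in polynomial time. Every closed walk must reset the counter, so one exists iff the machine accepts. None has length 1. By Lemma 7 and Proposition 1, the resulting $\mathcal K_\Phi$ is irreducible. It is reducible in a clock if the machine accepts, and in no environment otherwise. ∎

## 6 Arbitrary Environments

In an arbitrary environment, one class can contain states from different paths of the environment. In this section we use such classes to join the rows of a tiling.

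A *tile set* is a nonempty finite set $T$ with relations $Hor,Ver\subseteq T^2$. A *tiling* is a map $\theta:\mathbb Z^2\to T$ such that, for all $\xi$,
$$(\theta(\xi),\theta(\xi+(1,0)))\in Hor\quad\text{and}\quad(\theta(\xi),\theta(\xi+(0,1)))\in Ver .$$
It is *periodic* if it factors through a torus $\mathbb Z_m^2$. We use the following result.

**Fact (Gurevich and Koryakov [15]).** *No decidable class of tile sets contains every tile set that has a periodic tiling and excludes every tile set that has no tiling.*

**Definition 9 (The structure $\mathcal K_T$).** Let $\Phi$ have values $\Delta=T\cup\{\#\}$, variables $lo$ and $hi$, and the single constraint $\gamma=(lo,lo,hi)$. A triple $(a,b,c)$ belongs to $\rho$ iff both of the following hold:

- $a=\#$, or $b=\#$, or $(a,b)\in Hor$;
- $b=c=\#$, or $(b,c)\in Ver$.

The core $B_T$ extends $B_\Phi$ by the states below, all with new labels.

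| Label | States and transitions |
|---|---|
| $\mathsf z$ | anchors $Z_a\to U_a,\ U_\#$ for $a\in T$; and $z\to u_\gamma$ |
| $\mathsf w$ | $w\to z$ |
| $\mathsf g$ | $g\to f_1$; and $g'\to f'_1$ |
| $\mathsf f_b$ for $b=0,1$ | $f_b\to f_{1-b},\ y_{lo}$; and $f'_b\to f'_{1-b},\ y_{hi}$ |

Each $Z_a$ gets a hook, and both join $H$. We put $V_0=H\cup\{w,g\}$ and add $z$ and $g'$ to $V_1$. Since $f_b$ and $f'_b$ have different predecessors, $B_T$ is a core. We set $\mathcal K_T=\mathcal K(B_T)$.

The states of $B_\Phi$ have gained no successors in the core, and no new state shares a label with them. Lemmas 4 and 5 therefore hold for $\mathcal K_T$ with the same proofs, with $\mathsf z$ placed last in the induction.

Along a path of the environment, $lo$ spells a row of tiles and $hi$ spells the row above it. The symbol $\#$ interrupts a row. The states $w$ and $z$ ensure that some row is never interrupted. Merging $g'$ with $g$ ensures that every upper row is the lower row of another path.

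**Proposition 2.** *If $\mathcal K_T$ is reducible in $\mathcal E$, then $\mathcal E$ is not a clock and $T$ has a tiling.*

*Proof.* Fix a KME that merges states of $\mathcal K_T$. By Lemma 3(b) there is a settled state.

Let $d$ be settled. By Lemma 5, $lo$ takes a single value on the states two steps after $d$, and so does $hi$. Denote this value of $lo$ by $\ell(d)$.

Call an infinite path $(e_n)_{n\ge n_0}$ of settled states a *row* if, for all $n\ge n_0$,
$$(lo(e_n),lo(e_{n+1}))\in Hor\quad\text{and}\quad(lo(e_n),hi(e_n))\in Ver .$$
Lemma 5 and the definition of $\rho$ give:

$(*)$ If a path is eventually settled and $lo$ eventually avoids $\#$ on it, then some suffix of it is a row.

*Step 1: there is a row.* Let $c$ be settled and $c\to d$. Then $\pi[z,d]$ contains some $Z_a$ with $a\in T$. So for each $b\in\{a,\#\}$ there is a class $D_b$ with $[z,d]\to D_b$ and $U_b\in\pi(D_b)$.

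Apply condition 2 to the predecessor $(w,c)$ of $[z,d]$. The labels force the resulting path to have the form
$$(w,c)\to(z,d_b)\to(u_\gamma,e_b)\in D_b .$$
By Lemma 4(a), $lo$ has the value $b$ on the successors of $e_b$. Hence $\ell(d_b)=b$.

In particular $d_a\ne d_\#$, so $\mathcal E$ is not a clock. Moreover, every settled state has a successor on which $\ell$ differs from $\#$. Follow such successors forever and apply $(*)$.

*Step 2: every row has a row above it.* Let $(e_n)$ be a row, and for ease of notation let it start at $n=0$. Put
$$C_0=[g',e_0],\qquad C_n=[f'_{n\bmod2},e_n]\quad(n\ge1).$$
Since $e_0$ is saturated, $C_0$ contains some $(g,\hat e)$. Choose a predecessor $d$ of $\hat e$, so that $(j_1,d)\in pred(C_0)$. Lemma 1 lifts $C_0\to C_1\to\cdots$ to a path from $(j_1,d)$. As $g'$ is not a successor of $j_1$, the labels force this path to be
$$(j_1,d)\to(g,\hat e_0)\to(f_1,\hat e_1)\to(f_0,\hat e_2)\to\cdots .$$

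Let $n\ge1$ and $D=[y_{lo},\hat e_{n+1}]$. The lifted path shows that $C_n\to D$. Apply condition 2 to the state at time $n-1$ of the original path $(g',e_0),(f'_1,e_1),\dots$, which is a predecessor of $C_n$. By the labels, the resulting path passes through $f'_{n\bmod 2}$ and ends in some $(y_{hi},e'')\in D$, where $e''$ lies two steps after $e_{n-1}$. Thus $hi(e'')=hi(e_{n+1})$, and $\pi(D)$ contains $Y_{hi(e_{n+1})}$. We have shown that
$$lo(\hat e_n)=hi(e_n)\in T\qquad\text{for all }n\ge2 .$$

In particular $\pi[y_{lo},\hat e_2]$ meets $V_0$. By Lemma 3(a) the path $(\hat e_n)$ is eventually settled. By $(*)$ some suffix of it is a row.

*Step 3: the tiling.* We obtain rows $e^0,e^1,\dots$ such that, for each $k$, the equation $lo(e^{k+1}_n)=hi(e^k_n)$ holds for all large $n$. For any bound on $k$, the map $(n,k)\mapsto lo(e^k_n)$ respects $Hor$ and $Ver$ once $n$ is large enough. So $T$ tiles arbitrarily large squares. By König's lemma it tiles the plane. ∎

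**Proposition 3.** *If $T$ has a periodic tiling, then $\mathcal K_T$ is reducible in some environment.*

*Proof.* Let $\theta$ tile $\mathbb Z_m^2$. The environment will walk along the rows of this torus, and may at any time interrupt its walk and jump.

*The environment graph.* Let $\mathcal N$ be the graph on $\mathbb Z_m^2\times\{\mathrm{walk},\mathrm{jump}\}$ with the following edges.

- The node $(\xi,\mathrm{walk})$ leads to both nodes at position $\xi+(1,0)$.
- The node $(\xi,\mathrm{jump})$ leads to every node.

Put $\lambda(\xi,\mathrm{walk})=\theta(\xi)$ and $\lambda(\xi,\mathrm{jump})=\#$. Translation by $(0,1)$ is an automorphism of $\mathcal N$, which we write $\nu\mapsto\nu^\uparrow$.

The nodes of $E$ are the paths $e=(\nu_{-1},\nu_0,\nu_1,\nu_2)$ of $\mathcal N$. Such a node leads to every path $(\nu_0,\nu_1,\nu_2,\nu_3)$. Every node of $E$ has a predecessor and a successor. Because $\theta$ is a tiling,
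$$\sigma^e_n(lo)=\lambda(\nu_n),\qquad\sigma^e_n(hi)=\lambda(\nu_n^\uparrow)$$
defines a valuation of $E$.

*The target graph.* Form $M_\Phi$ with the enlarged set $H$. Add a state $W$, a state $G[\nu]$ for each node of $\mathcal N$, and states $F_0[\nu,\nu']$ and $F_1[\nu,\nu']$ for each edge of $\mathcal N$. Their labels are $\mathsf w$, $\mathsf g$, $\mathsf f_0$ and $\mathsf f_1$. Each new state leads to $I$. Both $I$ and $J$ lead to $W$ and to every $G[\nu]$. Finally, for all $\xi$, all $b$ and all paths $\nu\to\nu'\to\nu''$, add
$$W\to Z_{\theta(\xi)},\qquad G[\nu]\to F_1[\nu,\nu'],\qquad F_b[\nu,\nu']\to F_{1-b}[\nu',\nu''],\qquad F_b[\nu,\nu']\to Y_{\lambda(\nu)} .$$

*The map.* Define $h$ as in Section 4 on $H$, on the chain and on the states of $B_\Phi$. With $\xi$ the position of $\nu_2$, extend it by
$$
\begin{aligned}
h(w,e)&=W,& h(z,e)&=Z_{\theta(\xi)},\\
h(g,e)&=G[\nu_2],& h(g',e)&=G[\nu_2^\uparrow],\\
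h(f_b,e)&=F_b[\nu_1,\nu_2],& h(f'_b,e)&=F_b[\nu_1^\uparrow,\nu_2^\uparrow].
\end{aligned}
$$
For each state $s$ we check that $h$ preserves the transitions leaving the pairs $(s,e)$, and that it is two-step at $s$. Transitions from the core to the chain map to transitions into $I$, so we do not mention them again.

1. *States of $B_\Phi$ and of $H$.* Pairs $(A,e)$ with $A\in H$ are complete. For the others, the proof of Lemma 6 applies unchanged.

2. *The states $g,g',f_b,f'_b$.* The successors $e'$ of $e$ correspond to the edges $\nu_2\to\nu_3$. Through $\uparrow$, they also correspond to the edges leaving $\nu_2^\uparrow$. Moreover $h(y_{lo},e')=Y_{\lambda(\nu_1)}$ and $h(y_{hi},e')=Y_{\lambda(\nu_1^\uparrow)}$. So transitions are preserved, and all these pairs are complete.

3. *The state $z$.* For $e\to e'$ we have $h(u_\gamma,e')=U_{\lambda(\nu_2)}$. This is $U_{\theta(\xi)}$ or $U_\#$, a successor of $Z_{\theta(\xi)}$ in either case. Now let $d\to e$. Switching $\nu_2$ between walk and jump gives another successor $\tilde e$ of $d$, with $h(z,\tilde e)=h(z,e)$. One of $(z,e)$ and $(z,\tilde e)$ leads to $U_{\theta(\xi)}$, and the other to $U_\#$.

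4. *The state $w$ and the chain states.* Transitions are preserved by the definition of the target graph, and $h(s,e)$ does not depend on $e$. Every $d$ has a successor $\tilde e$ whose last node is a jump node. Every node of $\mathcal N$ is then the last node of some successor of $\tilde e$. So $(w,\tilde e)$ reaches every $Z_{\theta(\xi)}$ through $z$. For a chain state $s$, the pair $(s,\tilde e)$ reaches every $G[\nu]$ through $g$. It also reaches $W$, all of $H$, and the other one of $I$ and $J$. In both cases $(s,\tilde e)$ is complete.

*The KME.* Give all nodes of $E$ the empty label. Obtain $\mathcal E$ by adding an initial state $e_*$ with a label of its own, a self-loop, and a transition to every node of $E$. Take as classes the fibres of $h$ and the singletons $\{(s,e_*)\}$.

These classes respect labels. Condition 2 remains to be checked only for a predecessor $(p,e_*)$ of a fibre. Such a fibre also has a predecessor $(p,d)$ with $d\in E$. Every successor of $(p,d)$ is a successor of $(p,e_*)$, so the same paths serve. We thus have a KME, and it merges $i_1$ with $i_2$. ∎

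Thanks to the self-loop at $e_*$, all states of this product are reachable.

**Theorem 4.** *It is undecidable whether a given irreducible KS is reducible in some environment. No computable function of the size of the KS bounds the number of states of the smallest such environment, when one exists.*

*Proof.* The structure $\mathcal K_T$ is computable from $T$. It is irreducible, by Proposition 2 with $\mathcal E=\mathcal C_1$. Consider the class of tile sets $T$ for which $\mathcal K_T$ is reducible in some environment. By Proposition 3 it contains every tile set with a periodic tiling. By Proposition 2 it excludes every tile set without a tiling. By the Fact it is undecidable.

Up to renaming of labels, there are finitely many environments with a given number of states, and each can be tested. A computable bound would therefore decide the problem. ∎

By Theorem 3 and Proposition 2, the product of $\mathcal K_T$ with any irreducible deterministic environment is irreducible. The problem is thus undecidable even for structures that pass all such tests.

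*Remark 2.* The weak variant WKME of [1] allows stutter steps inside $C$ before the step into $D$. No transition of $\mathcal K_\Phi$ or $\mathcal K_T$ joins equally labelled states, and the same is true of their products with any environment. On these structures WKME and KME coincide. Hence Propositions 1–3, the hardness claim of Theorem 1, and Theorems 2 and 4 also hold for WKME.

## 7 Conclusions and Future Work

KME reductions survive synchronous composition, but irreducibility does not. Deciding whether two states of a structure can be merged is NP-complete without an environment, PSPACE-complete over irreducible deterministic environments, and undecidable over all finite environments. For bisimulation the three questions coincide and are solvable in polynomial time.

The environment built in Proposition 3 is itself reducible. We leave open whether the problem is decidable when the environment must be irreducible but may be nondeterministic.
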